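# On the generic failure of dual feedback controls in singularly perturbed problems with nondegenerate periodic optimal regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory, Manic and Rossomakhine construct controls for singularly perturbed long run average problems from dual solutions of semi-infinite linear programs. They prove near optimality under assumptions on the computed feedback. We show that, with monomial test functions, this conclusion is exceptional in the sense of Baire category.

We consider smooth control-affine problems with costs strongly convex in the control, whose optimal regime is periodic and nondegenerate on both time scales and uses interior controls. This class is open. For a generic problem in it, every choice of dual solutions loses a fixed amount at infinitely many levels of approximation. With two fast variables, the loss occurs from all initial states. With more fast variables, it occurs whenever the fast regimes are generated from sets of initial states of positive measure. An example with an analytic cost shows that no rate of convergence of the linear programming values prevents the loss.

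## 1. Introduction and preliminaries

Optimal controls of singularly perturbed (SP) systems may oscillate on the fast time scale. Their limits are then described by an averaged system whose controls are occupational measures (see [7]). The long run average problem for such a system leads to an infinite-dimensional linear programming (LP) problem, which can be approximated by keeping finitely many constraints (see [6], [10]).

Gaitsgory, Manic and Rossomakhine [9] keep $N$ slow and $M$ fast constraints, solve the dual problems, and define a feedback by minimizing the resulting Hamiltonian. Their Theorem 5.8 states that this feedback yields an average control generating (ACG) family whose loss vanishes in the limit $\lim_N\limsup_M$. Two of its hypotheses (Assumptions 5.1 and 5.3) concern the optimal regime. The other three (Assumptions 5.5–5.7) concern the computed feedback, uniformly in $N$ and $M$. One might expect the latter to hold typically when the data are smooth and the optimal regime is periodic and nondegenerate.

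We prove that, in this situation, the conclusion itself fails for a residual set of problems (Theorem 3.3). The test functions are monomials, the dynamics are control-affine, the cost is strongly convex in the control, and the optimal controls are interior. We also give an example, with the dynamics used in [9], in which the loss persists although the LP values converge as fast as one likes (Theorem 4.1).

The mechanism is simplest for two fast variables. The exact dual problem has a solution whose feedback makes the optimal fast cycle semistable. A change of size $\delta$ destroys this cycle but violates the dual inequality only by $O(\delta^2)$. If the cycle is not algebraic, the violation determines every polynomial dual solution to within $O(\delta^2)$, so none of them can restore the cycle.

The closest negative result known to us is due to de Farias and Van Roy [5]. For Markov decision processes with a fixed basis, they showed that the best LP bound on the average cost can come with a poor policy. Here the basis is complete and the bounds converge. The positive results of [8] and [10] concern, respectively, a control computed over one period and then repeated, and discounted costs. They are not contradicted. The extraction of feedbacks from polynomial duals remains in use as a heuristic (see [11, Section 5.1]).

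The paper has six sections. Section 2 recalls the construction and defines its loss. Section 3 states the main result, and Section 4 treats the example. Section 5 studies exact dual solutions near a cycle. Section 6 proves Theorem 3.3.

We finish this section with some conventions. Smooth means $C^\infty$, and spaces of smooth functions carry the $C^\infty$ topology. Polynomials are dense in $C^\infty(X)$ if $X$ is a convex body, that is, a compact convex set with nonempty interior. The space $\mathcal P(X)$ of probability measures carries the weak$^*$ topology. A function $x(\cdot)$ *generates* $\mu$ if $S^{-1}\int_0^S\delta_{x(\tau)}d\tau\to\mu$. A curve is *transcendental* if no nonzero polynomial vanishes on any of its arcs. A set is *residual* if its complement is meagre.

## 2. The averaged problem, its LP approximations and the dual feedback

Let $U\subset\mathbb R^l$, $Y\subset\mathbb R^m$ and $Z\subset\mathbb R^n$ be convex bodies, with $m,n\ge2$. A *problem* is a triple $P=(f,g,G)$ of smooth functions on $U\times Y\times Z$, with $f,g$ affine in $u$ and $G_{uu}$ positive definite. Problems form an open subset $\mathfrak P$ of a separable Fréchet space. The task is to minimize $\liminf_{\mathcal T\to\infty}\mathcal T^{-1}\int_0^{\mathcal T}G\,dt$ subject to
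$$\epsilon y'=f(u,y,z),\qquad z'=g(u,y,z),\qquad (u,y,z)\in U\times Y\times Z.\tag{2.1}$$

As in [9], put
$$W(z)=\Big\{\mu\in\mathcal P(U\times Y):\int\nabla\phi(y)\cdot f\,d\mu=0\ \ \forall\phi\in C^1\Big\},\qquad F=\{(\mu,z):z\in Z,\ \mu\in W(z)\}.$$
Write $\tilde g(\mu,z)=\int g\,d\mu$ and $\tilde G(\mu,z)=\int G\,d\mu$. An *admissible pair* of the averaged system satisfies $z'=\tilde g(\mu,z)$ and $(\mu(t),z(t))\in F$. Let $\tilde V^*$ be the infimum of the lower long run average of $\tilde G$ over such pairs. It is bounded below by
$$\tilde G^*=\min_{\gamma\in\tilde{\mathcal W}}\int\tilde G\,d\gamma,\qquad \tilde{\mathcal W}=\Big\{\gamma\in\mathcal P(F):\int\nabla\psi(z)\cdot\tilde g\,d\gamma=0\ \ \forall\psi\in C^1\Big\}.$$
Minima and infima over the empty set are $+\infty$.

The fast and the averaged Hamiltonians are
$$H_{z,p}(y,\pi)=\min_{u\in U}\{G+p\cdot g+\pi\cdot f\},\qquad \tilde H(z,p)=\min_{\mu\in W(z)}\{\tilde G+p\cdot\tilde g\}.$$
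The relation $\mu\in W(z)$ is closed in $(P,\mu,z)$, so $\tilde H$ is lower semicontinuous in $(P,z,p)$. The minimax theorem [13], for a continuous biaffine function on a product of convex sets one of which is compact, gives
$$\tilde H(z,p)=\sup_{\eta\in C^\infty(Y)}\min_{y\in Y}H_{z,p}(y,\nabla\eta(y)).\tag{2.2}$$

Let $\psi_i(z)$ and $\phi_i(y)$ enumerate the nonconstant monomials, in any order. Put $\mathcal Q_N=\operatorname{span}(\psi_1,\dots,\psi_N)$ and $\mathcal V_M=\operatorname{span}(\phi_1,\dots,\phi_M)$, and fix norms on these spaces. Restricting $\phi$ to $\mathcal V_M$ defines $W_M(z)$ and $F_M$. Restricting $\psi$ to $\mathcal Q_N$ defines $\tilde{\mathcal W}^N\subset\mathcal P(F)$. Making both restrictions defines the value $\tilde G^{N,M}$. By [9, Proposition 4.1], $\lim_N\lim_M\tilde G^{N,M}=\tilde G^*$.

*Dual solutions* at level $(N,M)$ are functions $\zeta\in\mathcal Q_N$ and $\eta_z\in\mathcal V_M$ such that
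$$\tilde G+\nabla\zeta\cdot\tilde g\ge\tilde G^{N,M}\quad\text{on }F_M,\tag{2.3}$$
$$G+\nabla\zeta\cdot g+\nabla\eta_z\cdot f\ \ge\ \sigma^{N,M}(z):=\min_{\mu\in W_M(z)}\{\tilde G+\nabla\zeta\cdot\tilde g\}\quad\text{on }U\times Y.\tag{2.4}$$
The *dual feedback* $u^{N,M}(y,z)$ is the unique minimizer in $u$ of the left side of (2.4). The ACG family of [9] consists of solutions of
$$y'=f(u^{N,M}(y,z),y,z),\qquad z=\text{const},\tag{2.5}$$
together with their controls.

**Definition 2.1.** Fix a solution $\zeta$ of (2.3). A measure $\mu$ is a *feedback regime at $z$* if, for some solution $\eta_z$ of (2.4), it is generated by a solution of (2.5) that stays in $Y$, together with its control. It is *observable* if the initial states that generate it do not form a Lebesgue null set. Put
$$\beta(N,M)=\inf\ \liminf_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\tilde G(\mu(t),z(t))\,dt-\tilde G^*.$$
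The infimum is over all $\zeta$ and all admissible pairs such that $\mu(t)$ is a feedback regime at $z(t)$ for almost all $t$. Define $\beta^\circ(N,M)$ in the same way with observable regimes.

Thus $0\le\beta\le\beta^\circ$. Both quantities allow the best choice of dual solutions and initial states. Assumption 5.5(i) of [9] requires each regime to be generated from an open set of initial states. Hence Theorem 5.8 of [9], whenever it applies, gives
$$\lim_{N\to\infty}\limsup_{M\to\infty}\beta^\circ(N,M)=0.\tag{2.6}$$

To locate dual solutions we use the following estimate, an analogue of strong uniqueness in Chebyshev approximation [12].

**Lemma 2.2.** *Let $\gamma$ be a probability measure and $\mathcal L$ a linear map from a finite-dimensional normed space into $L^1(\gamma)$. Suppose that $\int\mathcal Lq\,d\gamma=0$ for all $q$, and that $\kappa:=\min_{\|q\|=1}\int|\mathcal Lq|\,d\gamma>0$. If $t\ge0$ and $\mathcal Lq\ge-t$ almost everywhere, then $\|q\|\le2t/\kappa$.*

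*Proof.* The positive and negative parts of $\mathcal Lq$ have equal integrals, so $\int|\mathcal Lq|\,d\gamma\le2t$. ∎

The lemma applies on $\mathcal Q_N$ or $\mathcal V_M$ when $\mathcal Lq$ is the time derivative of $q$ along a transcendental periodic orbit and $\gamma$ is the time average.

## 3. Regular problems and the generic loss of near optimality

We use one notion of nondegeneracy on both time scales. Let $X\subset\mathbb R^d$ be a convex body. Let $H:X\times\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous and concave in its second argument.

**Definition 3.1.** A smooth function $w$ is a *certificate* for $H$, with *value* $\sigma$ and *cycle* $\Gamma$, if $\Gamma\subset\operatorname{int}X$ is a smooth simple closed curve and (C1)–(C3) below hold.

(C1) $H(x,\nabla w(x))\ge\sigma+c\operatorname{dist}(x,\Gamma)^2$ on $X$ for some $c>0$, with equality on $\Gamma$.

(C2) $H$ is smooth near the *lifted cycle* $\{(x,\nabla w(x)):x\in\Gamma\}$, and $\Gamma$ is a periodic orbit of the field $b_w(x)=H_\pi(x,\nabla w(x))$.

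To state the last condition, take tubular coordinates $(s,r)\in(\mathbb R/T\mathbb Z)\times\mathbb R^{d-1}$, in which $\Gamma=\{r=0\}$ and $s$ is time along $\Gamma$. Let $(\pi_s,\pi_r)$ be the components of a covector $\pi$. By (C1) and (C2), the function $\mathcal H=H(x,\nabla w+\pi)-\sigma$ has the expansion
$$\mathcal H=\pi_s+\tfrac12r^\top Qr+\pi_r^\top Ar-\tfrac12\pi_r^\top B\pi_r+O\big(|\pi_s|(|r|+|\pi|)+(|r|+|\pi_r|)^3\big).\tag{3.1}$$
Here $Q(s)>0$, $B(s)\ge0$ and $A(s)$ are periodic.

(C3) The pair $(A,B)$ is controllable: the only solution of $\xi'=-A^\top\xi$ on $\mathbb R$ with $B\xi\equiv0$ is zero.

Condition (C3) does not depend on the coordinates. It is stable under small perturbations, since it says that a Gramian is positive definite. For $d=2$ it means $B\not\equiv0$.

**Definition 3.2.** A problem is *regular* if $\tilde H$ has a certificate $\zeta^*$, with cycle $\Gamma^*$, and if for every $z\in\Gamma^*$ the Hamiltonian $H_{z,\nabla\zeta^*(z)}$ has a certificate along whose lifted cycle the minimizing control is interior to $U$. The set of regular problems is denoted by $\mathfrak R$.

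Regularity is a nondegenerate form of the optimality condition in [9, Proposition 3.5]. It does not refer to the LP approximations.

**Theorem 3.3.** *Let $\Lambda(K)\ge K$ be any sequence of integers.*

*(i) The set $\mathfrak R$ is open in $\mathfrak P$. For all $m,n\ge2$ it is nonempty for suitable $U,Y,Z$. A regular problem has $\tilde V^*=\tilde G^*$ and a unique optimal measure, which is generated by a periodic admissible pair.*

*(ii) For every problem in a residual subset of $\mathfrak R$, there are $c>0$ and a set $\mathcal I$ of levels such that*
$$\beta^\circ(N,M)\ge c\qquad\text{for all }(N,M)\in\mathcal I.$$
*For each of infinitely many $N$, the set $\mathcal I$ contains infinitely many levels $(N,M)$. It also contains all levels with $K\le N,M\le\Lambda(K)$, for infinitely many $K$.*

*(iii) If $m=2$, then (ii) holds with $\beta$ in place of $\beta^\circ$. Moreover, for $(N,M)\in\mathcal I$, any solutions of (2.1) with $u_\epsilon=u^{N,M}(y_\epsilon,z_\epsilon)$ satisfy*
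$$\liminf_{\epsilon\to0}\liminf_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}G(u_\epsilon,y_\epsilon,z_\epsilon)\,dt\ge\tilde G^*+c.\tag{3.2}$$

*(iv) For every problem in a dense subset of $\mathfrak R$, one has $\beta(N,M)=0$ for all sufficiently large $N$ and $M$.*

*The same statements hold within the space of weakly coupled problems, those with $f=f(u,y)$.*

Part (i) is proved at the end of Section 5, and the other parts in Section 6.

**Remark 3.4.** Regular problems satisfy Assumptions 5.1 and 5.3 of [9], by Propositions 5.2 and 5.4 there. By (ii), the relation (2.6) holds only on a meagre subset of $\mathfrak R$. The same is therefore true of Assumptions 5.5–5.7 taken together. Choosing $N=M$ does not help. For $m=2$, the regular problems with $\lim_N\limsup_M\beta=0$ form a set that is both dense and meagre.

## 4. An example with an analytic cost

We take the dynamics of the example in [9, Section 6]:
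$$f=u-y,\qquad g=(z_2,\ -4z_1-0.3z_2-y_1u_2+y_2u_1),\qquad U=Y=[-1,1]^2.\tag{4.1}$$
Both linear parts are Hurwitz, so the stability Assumption 6.2 of [9] holds. Let $Z$ be a filled ellipse that contains the unit disc and is forward invariant under all controls.

Put
$$h(y)=\cosh y_1-1+\tfrac12y_2^2-\tfrac1{50},\qquad j(y)=(y_2,-\sinh y_1).$$
The curve $\{h=0\}$ is a periodic orbit of $j$. Let $a>0$ be the time average of $y_1\sinh y_1+y_2^2$ on it. With $x=z_1-a/4$, put
$$e(z)=\tfrac12z_2^2+4(\cosh x-1)-e_1,\qquad \omega_0(z)=\frac{4z_1+0.3z_2-4\sinh x}{a}.$$
Since $\omega_0(a/4,0)=1$, we can choose $e_1>0$ so small that $\{e=0\}$ lies in the open unit disc and $|\omega_0-1|<1/4$ on it. For large $L$, the function $\omega=1+(\omega_0-1)\exp(-Le^2)$ maps $Z$ into $[1/2,2]$. For $i=1,2$ define
$$k_i=y+\omega(z)j(y)+h^i\nabla h,\qquad G_i=\tfrac12|u-k_i|^2+10^4h^2+e^2.\tag{4.2}$$

**Theorem 4.1.** *Let the dynamics be (4.1).*

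*(i) For the cost $G_1$ and all $N,M\ge1$, the dual solutions are unique, $\tilde G^{N,M}=\tilde G^*=\tilde V^*=0$, and $\beta^\circ(N,M)\ge1$.*

*(ii) For any positive numbers $\alpha_M$ there are an entire function $\chi(y)$ and integers $M_1<M_2<\cdots$ such that, for the cost $G_2+\nabla\chi\cdot f$,*
$$-\alpha_M\le\tilde G^{N,M}\le\tilde G^*=\tilde V^*=0\quad\text{for all }N,M,\qquad \beta(N,M_k)\ge1\quad\text{for all }k\text{ and }N\le M_k.$$

*Proof.* On the annulus $\mathcal A=\{|h|\le1/100\}$ we have $|y|<1/4$ and $0<|\nabla h|<1/4$. Hence $|k_i|<0.8$ there.

Let $\mu_z$ be generated by the motion on $\{h=0\}$ with $u=y+\omega j$. Then $\tilde G_i(\mu_z,z)=e(z)^2$, and the mean of $-y_1u_2+y_2u_1$ is $a\omega(z)$. On $\{e=0\}$ this gives $\tilde g(\mu_z,z)=(z_2,-4\sinh x)$. So $\{e=0\}$ carries a periodic admissible pair of zero cost, and $\tilde G^*=\tilde V^*=0$. Adding $\nabla\chi\cdot f$ does not change $\tilde G$ on $F$.

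Both curves are transcendental. Suppose that a nonzero polynomial $q$ vanishes on an arc of $\{h=0\}$. Then so does $q(y_1,y_2)q(y_1,-y_2)$, a nonzero polynomial in $y_1$ and $y_2^2$. This makes $\cosh$ algebraic on an interval, which is false. The same argument applies to $\{e=0\}$. Thus Lemma 2.2 applies on both cycles. On the fast one it applies uniformly in $z$, because $\omega\ge1/2$.

(i) Since $G_1\ge0$, we have $\tilde G^{N,M}=0$, and $\zeta=0$ solves (2.3). Any solution has $\nabla\zeta\cdot\tilde g\ge0$ along the slow cycle, so it is zero by Lemma 2.2. Then $\sigma^{N,M}(z)=e(z)^2$, and in the same way $\eta_z=0$ is the only solution of (2.4).

On $\mathcal A$ the feedback is therefore $k_1$, and $h'=h|\nabla h|^2$. Every solution starting off $\{h=0\}$ eventually stays in $\{|h|\ge1/100\}$, where $G_1\ge1$.

(ii) We first claim that for each $M$ there is $\varepsilon_M\in(0,1]$ with the following property. If
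$$\chi=q-\delta h+\xi,\qquad q\in\mathcal V_M,\quad 0<\delta\le\varepsilon_M,\quad \max_Y|\nabla\xi|\le\varepsilon_M\delta,\tag{4.3}$$
then $\beta(N,M)\ge1$ for all $N\le M$.

The term $q$ only shifts $\eta_z$ and leaves the feedback unchanged, so let $q=0$. Put $t=\varepsilon_M\delta\ge\delta^2$. The constants $C$ below depend only on $M$. We have
$$G_2-\delta\nabla h\cdot f=\tfrac12|u-k_2|^2-\delta\nabla h\cdot(u-k_2)+(10^4-\delta|\nabla h|^2)h^2+e^2.$$
This is at least $e^2-C\delta^2$ everywhere, and it equals $e^2$ on the support of $\mu_z$.

Hence $\tilde G^{N,M}\ge-Ct$. By (2.3), $\nabla\zeta\cdot\tilde g\ge-Ct$ along the slow cycle, so $\|\zeta\|\le Ct$. It follows that $\sigma^{N,M}(z)\ge e^2-Ct$. By (2.4), $\nabla\eta_z\cdot f\ge-Ct$ on the support of $\mu_z$, so $\|\eta_z\|\le Ct$.

For small $\varepsilon_M$, the feedback on $\mathcal A$ is thus $k_2+\delta\nabla h+O(t)$, and
$$h'\ge\delta\big(\min_{\mathcal A}|\nabla h|^2-C\varepsilon_M\big)>0\quad\text{on }\mathcal A.$$
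Every solution of (2.5) spends a finite time in $\mathcal A$. Hence every feedback regime has $\tilde G\ge1$, which proves the claim.

We construct $\chi=-\sum_k\delta_kh_k$ inductively, where the $h_k$ are Taylor polynomials of $h-h(0)$. At stage $k$, choose $M_k>M_{k-1}$ with $h_1,\dots,h_{k-1}\in\mathcal V_{M_k}$. Then choose $h_k$ with $\max_Y|\nabla(h-h_k)|\le\varepsilon_{M_k}/2$. Finally choose $0<\delta_k\le\min(\varepsilon_{M_k},2^{-k})$ so small that
$$\delta_k\max|\nabla h_k|\le2^{-k}\varepsilon_{M_i}\delta_i\quad(i<k),\qquad \delta_k\max|\nabla h_k\cdot f|\le2^{-k}\alpha_M\quad\text{whenever }h_k\notin\mathcal V_M.$$
These are finitely many conditions.

The series converges locally uniformly on $\mathbb C^2$, and (4.3) holds with $M=M_k$ and $\delta=\delta_k$. At any level $M$, the terms with $h_k\in\mathcal V_M$ integrate to zero against $W_M(z)$. The other terms contribute at least $-\alpha_M$. ∎

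In this example $Y$ is invariant under (2.5). Dual solutions exist at all levels, by [9, Lemma 4.5] and Lemma 2.2 with $t=0$. The example uses the dynamics of [9] with different costs, and we make no claim about the polynomial cost computed there.

## 5. Persistence and deformation of certificates

Consider Hamiltonians $H^\lambda$ as in Section 3. Here $\lambda=(\alpha,v)$, with $\alpha$ in a metric space and $v$ in an open subset of a Euclidean space. An object *varies smoothly* if it is smooth in $v$ and its own arguments, with all derivatives jointly continuous in these and in $\alpha$.

Assume that $H^\lambda(x,\pi)$ is jointly lower semicontinuous and that $H^{\lambda_0}$ has a certificate $w$ with cycle $\Gamma$. Assume also that $H^\lambda$ varies smoothly near $\lambda_0$ and the lifted cycle.

The first two lemmas adapt ideas that are familiar for Tonelli Hamiltonians: persistence of hyperbolic minimizing orbits [4] and smooth subsolutions near them [1].

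**Lemma 5.1.** *For $\lambda$ near $\lambda_0$, $H^\lambda$ has a certificate $w^\lambda$, with $w^{\lambda_0}=w$. The certificate, its value $\sigma^\lambda$ and its cycle vary smoothly. The new value and lifted cycle depend on $w$ only through its lifted cycle.*

*Proof.* By (3.1), the lifted cycle $\{r=0,\ \pi=0\}$ is a periodic orbit of the Hamiltonian flow. Its transversal linearization within the energy level is
$$r'=Ar-B\pi_r,\qquad \pi_r'=-Qr-A^\top\pi_r.$$
Here $(\pi_r^\top r)'=-r^\top Qr-\pi_r^\top B\pi_r$. A $T$-periodic solution therefore has $r\equiv0$ and $B\pi_r\equiv0$, and it vanishes by (C3).

The implicit function theorem now gives, for each nearby $\lambda$ and energy $E$, a unique nearby closed orbit $(s,r(s),\pi(s))$. Its action
$$I(\lambda,E)=\int_0^T\Big(\pi_s+\pi_r^\top \frac{dr}{ds}\Big)ds$$
vanishes at $(\lambda_0,\sigma)$. Differentiating the energy equation there gives $\partial_E\pi_s=1$, so $\partial_EI=T$. Let $\sigma^\lambda$ be the energy at which $I=0$. Subtracting an exact form does not change the action, so this orbit depends only on the original lifted cycle.

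For this orbit the integrand of $I$ has a periodic primitive $J(s)$, with $J(0)=0$. Take a fixed cutoff $\kappa$ equal to one near $\Gamma$, and put
$$w^\lambda=w+\kappa\,\big[J(s)+\pi_r(s)^\top(r-r(s))\big].$$
The orbit lies on the graph of $\nabla w^\lambda$. Hence $\Phi=H^\lambda(x,\nabla w^\lambda)-\sigma^\lambda$ vanishes on its projection. So does $\nabla\Phi=H^\lambda_x+D^2w^\lambda H^\lambda_\pi$, by Hamilton's equations.

By continuity, $\Phi_{rr}$ is uniformly positive definite in a fixed thin tube. Outside that tube, $\Phi$ is bounded below by a positive constant, by lower semicontinuity and compactness. This proves (C1) and (C2). Condition (C3) persists by continuity. ∎

**Lemma 5.2.** *$H^{\lambda_0}$ has certificates $w^+$ and $w^-$, with the same lifted cycle as $w$, such that $\Gamma$ is a hyperbolic attracting orbit of $b_{w^+}$ and a hyperbolic repelling orbit of $b_{w^-}$.*

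*Proof.* We use the following result (see [2]). If the coefficients are $T$-periodic, $Q>0$, $B\ge0$ and $(A,B)$ is controllable, then
$$S'+A^\top S+SA-SBS+\tfrac12Q=0$$
has a positive definite $T$-periodic solution $S^+$. Reversing time gives a negative definite periodic solution $S^-$.

Let $S=S^\pm$ and $\varphi=\frac12r^\top Sr$. Substituting $\pi=\nabla\varphi$ in (3.1) gives $\mathcal H=\frac14r^\top Qr+O(|r|^3)$.

Choose a smooth $\vartheta$ with $0\le\vartheta'\le1$, equal to the identity near zero, and with $\vartheta'=0$ outside a small interval. Then $\vartheta(\varphi)$ extends by a constant outside a thin tube. By concavity in $\pi$, the function $w^\pm=w+\vartheta(\varphi)$ satisfies (C1). Its matrix $A$ is $A-BS$, a replacement that does not affect (C3).

Along $r'=(A-BS)r$,
$$(r^\top Sr)'=-r^\top(\tfrac12Q+SBS)r.\tag{5.1}$$
This proves attraction for $S^+$ and repulsion for $S^-$. ∎

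**Lemma 5.3.** *There are an open set $O\supset\Gamma$, a compact set $\mathcal K\supset O$ and constants $C,c_1,\delta_0>0$ with the following property. For $\lambda$ near $\lambda_0$ there are a certificate $w^\lambda$ and a function $\varrho^\lambda$ vanishing on its cycle, both varying smoothly, such that $w_\delta=w^\lambda-\delta\varrho^\lambda$ satisfies (a) and (b).*

*(a) $H^\lambda(x,\nabla w_\delta)\ge\sigma^\lambda-C\delta^2$ on $X$ for $0\le\delta\le\delta_0$.*

*(b) Let $0<\delta\le\delta_0$, and let $b$ be a vector field on $X$ with $\|b-b_{w_\delta}\|_{C^1(\mathcal K)}\le c_1\delta$. Then all solutions of $x'=b(x)$ in $X$, except those on one closed curve, spend a finite time in $O$. If $d=2$, there is no exception. In that case there is a smoothly varying function $\ell$, depending on $\delta$ but not on $b$, with*
$$\nabla\ell\cdot b\ge c_1\delta\,\mathbf 1_O\quad\text{on }X.\tag{5.2}$$

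*The graphs of $\nabla w_\delta$ over $\mathcal K$ can be kept in any prescribed neighbourhood of the original lifted cycle.*

*Proof.* Continue $w^\pm$ to certificates $w^{\pm,\lambda}$ by Lemma 5.1. They have a common value and a common lifted cycle.

For $d\ge3$, take $w^\lambda=w^{-,\lambda}$ and $\varrho^\lambda=0$. Let $O=\{-r^\top S^-r<\rho^2\}$ with $\rho$ small, and let $\mathcal K=\bar O$. By (5.1), $b_{w^-}$ points strictly outward on $\partial O$, and its backward return map on $\{s=0\}$ is a contraction. Both facts survive $C^1$-small perturbations. So only one periodic orbit remains in $O$ forever, and other solutions leave and do not return.

Now let $d=2$. The Floquet exponent $\int A\,ds$ is negative for $w^{+,\lambda}$, positive for $w^{-,\lambda}$, and affine on the segment between them. It therefore vanishes at a unique, smoothly varying convex combination $\bar w$. By concavity, $\bar w$ is a certificate.

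Use the expansion (3.1) for $\bar w$, in coordinates adapted to its cycle. Replacing $r$ by $r\exp(-\int_0^sA)$, we may assume that $A\equiv0$. The mean $\bar B$ of $B$ is positive by (C3). All estimates below are uniform for $\lambda$ near $\lambda_0$.

Choose $C_0$ with $|\mathcal H_{\pi_r}(s,r,0,0)|\le C_0r^2$, and fix $L\ge1+C_0/\bar B$. Let $\kappa$ be a cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
$$w_\delta=\bar w-\kappa(r/\rho)\big(\tfrac13Lr^3+\delta r\big).$$
Thus $w^\lambda=w_0$ and $\varrho^\lambda=\kappa(r/\rho)r$.

The covector $\nabla(w_\delta-\bar w)$ has $\pi_s=0$ and $|\pi_r|\le C(r^2+\delta)$, with $C$ independent of $\rho$. For small $\rho$ and $\delta_0$, (3.1) gives $\mathcal H\ge\frac14Qr^2-C\delta^2$ on $|r|\le2\rho$. This proves (a) and shows that $w_0$ is a certificate.

On $|r|\le\rho$, the field $b_{w_\delta}$ is
$$s'=1+O(|r|+\delta),\qquad r'=\mathcal H_{\pi_r}(s,r,0,0)+B(s)(Lr^2+\delta)+O\big((|r|+\delta)(r^2+\delta)\big).$$
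Let $J$ be a periodic primitive of $B-\bar B$, and put $\ell_0=r-J(s)(Lr^2+\delta)$. After decreasing $\rho$ and then $\delta_0$, we have $|\ell_0-r|\le\rho/8$ and
$$\ell_0'\ge-C_0r^2+\bar B(Lr^2+\delta)-C(|r|+\delta)(r^2+\delta)\ge\tfrac12\bar B\delta.$$
If $c_1$ is small, then $\nabla\ell_0\cdot b\ge c_1\delta$ on $|r|\le\rho$ for every field $b$ within $c_1\delta$ of $b_{w_\delta}$ there.

Put $\ell=\vartheta(\ell_0)$, where $\vartheta'\ge0$, $\vartheta'=1$ on $[-\rho/2,\rho/2]$, and $\vartheta'=0$ outside $[-3\rho/4,3\rho/4]$. The cycle separates the plane, so $\ell$ extends smoothly to $X$ by a constant on each side of the tube.

Finally, take $O=\{|r|<\rho/8\}$ and $\mathcal K=\{|r|\le2\rho\}$ in the coordinates for $\lambda_0$. Then (5.2) holds for $\lambda$ near $\lambda_0$. Since $\ell$ is bounded, every solution spends a finite time in $O$. ∎

*Proof of Theorem 3.3(i).* Suppose that $H_{z,p}$ has a certificate $w$ with value $\sigma$. For $\mu\in W(z)$,
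$$\tilde G+p\cdot\tilde g=\int(G+p\cdot g+\nabla w\cdot f)\,d\mu\ge\sigma.$$
Equality requires $\mu$ to be carried by the cycle with its minimizing control. The only such element of $W(z)$ is the time average $\mu_{z,p}$ over that periodic motion. Hence $\tilde H(z,p)=\sigma$, and $\mu_{z,p}$ is the unique minimizer. Wherever $\tilde H$ is differentiable, $\tilde H_p=\tilde g(\mu_{z,p},z)$.

For a regular problem, the same argument with $\zeta^*$ shows that the periodic pair $(\mu_{z,\nabla\zeta^*(z)},z)$, $z\in\Gamma^*$, generates the unique minimizer $\gamma^*\in\tilde{\mathcal W}$. In particular, $\tilde V^*=\tilde G^*$ is the value of $\zeta^*$.

Fix $P_0\in\mathfrak R$. Its fast Hamiltonians vary smoothly with $(P,z,p)$ near their lifted cycles, because the minimizing controls are interior and nondegenerate. Lemma 5.1 and compactness give open neighbourhoods $\mathfrak O$ of $P_0$ and $\Omega$ of the lifted slow cycle with the following properties on $\mathfrak O\times\Omega$:

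- fast certificates with interior controls exist and can locally be chosen to vary smoothly;
- $\mu^P_{z,p}$ is continuous;
- $\tilde H$ varies smoothly.

After shrinking $\mathfrak O$, Lemma 5.1 applied to $\tilde H$ gives certificates $\zeta^P$, continuous in $P$, whose lifted cycles lie in $\Omega$. Thus $\mathfrak O\subset\mathfrak R$, and $\tilde G^*$ is continuous on $\mathfrak O$.

It remains to show that the problems (4.1)–(4.2) are regular. Zero is a certificate for $H_{z,0}$, with value $e(z)^2$ and $H_{\pi\pi}=-I$ on the lifted cycle. Hence $\tilde H$ is smooth near $\{e=0\}\times\{0\}$, and zero satisfies (C1) and (C2) for $\tilde H$.

Multiplying the speed on the fast cycle by $1+t$ costs $O(t^2)$ and adds $ta\omega$ to $\tilde g_2$. Optimizing in $t$ gives, for small $p$,
$$\tilde H(z,p)\le\tilde H(z,0)+p\cdot\tilde H_p(z,0)-cp_2^2,\qquad c>0.$$
So $B>0$ at points of the slow cycle with $z_2\ne0$, which proves (C3).

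For larger $m$ or $n$, append fast or slow coordinates $x\in[-1,1]$. Give each its own control $v\in[-1,1]$, right-hand side $v-x$, and additional cost $x^2+v^2$. The Hamiltonians split into sums, and zero remains a certificate. ∎

## 6. Proof of Theorem 3.3

Countably many neighbourhoods cover $\mathfrak R$, so it suffices to work near a fixed $P_0\in\mathfrak R$. All perturbations below preserve weak coupling.

Keep $\mathfrak O$, $\Omega$ and $\zeta^P$ from the preceding proof. Choose $z_0\in\Gamma^*$ and put $p_0=\nabla\zeta^*(z_0)$. Apply Lemma 5.3 to the fast Hamiltonians at $\lambda_0=(P_0,z_0,p_0)$. Choose $O$ and $\mathcal K$ so that the minimizing controls over $\mathcal K$ stay in a compact subset of $\operatorname{int}U$.

Take concentric open balls $D\Subset D_1$ about $z_0$ and an open ball $E$ about $p_0$. Shrink these and $\mathfrak O$ so that:

- Lemma 5.3 applies on a neighbourhood of $\mathfrak O\times\bar D_1\times\bar E$;
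- $\bar D_1\times\bar E\subset\Omega$;
- $\nabla\zeta^P(\bar D_1)\subset E$ for $P\in\mathfrak O$.

Call a level $(N,M)$ *bad* for $P$ if, for all dual solutions and all $z\in D$, the solutions of (2.5) spend a finite time in $O$, except those on one closed curve. For $m=2$ we require more: there is a smooth $\ell$ on $Y\times\bar D$ such that, for all dual solutions,
$$\nabla_y\ell\cdot f(u^{N,M}(y,z),y,z)\ge\mathbf 1_O(y)\quad\text{on }Y\times D.\tag{6.1}$$

**Lemma 6.1.** *After shrinking $\mathfrak O$, there is $c>0$ such that $\beta^\circ(N,M)\ge c$ whenever $(N,M)$ is bad for $P\in\mathfrak O$. If $m=2$, then also $\beta(N,M)\ge c$ and (3.2) holds.*

*Proof.* Consider measures $\nu\in\mathcal P(U\times Y\times Z)$ such that, for all smooth $\psi$ and $\phi$,
$$\int\nabla\psi(z)\cdot g\,d\nu=0,\qquad\int\psi(z)\nabla\phi(y)\cdot f\,d\nu=0,\qquad\nu(U\times O\times D)=0.\tag{6.2}$$
These conditions are closed in $(P,\nu)$.

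Disintegrating $\nu$ with respect to $z$ gives an element of $\tilde{\mathcal W}$ with the same cost. For $P_0$ this element is not $\gamma^*$, because the optimal fast cycles lie in $O$ for $z\in\Gamma^*$ near $z_0$. By compactness and continuity of $\tilde G^*$, there is $c>0$ such that (6.2) implies $\int G\,d\nu\ge\tilde G^*+c$ for all $P$ near $P_0$.

At a bad level, observable regimes at $z\in D$ give no mass to $U\times O$. For $m=2$, no feedback regime does. For the pairs in Definition 2.1, all limit points of $\mathcal T^{-1}\int_0^{\mathcal T}\mu(t)\otimes\delta_{z(t)}\,dt$ therefore satisfy (6.2). This proves the bounds on $\beta^\circ$ and $\beta$.

For (3.2), take a smooth $\kappa_0(z)\ge0$ that is positive exactly on $D$. By (6.1),
$$(\kappa_0\ell)'\ge\epsilon^{-1}\kappa_0\mathbf 1_O-C$$
along the SP solution. The upper time average of $\kappa_0\mathbf 1_O$ is thus at most $C\epsilon$.

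Take limits of occupational measures, first as $\mathcal T\to\infty$ and then as $\epsilon\to0$. They satisfy the last condition in (6.2). The first two conditions follow by averaging the derivatives of $\psi(z)$ and $\epsilon\psi(z)\phi(y)$. ∎

**Lemma 6.2.** *Let $\Gamma_v\subset\operatorname{int}X$, with $X\subset\mathbb R^d$, be a smooth family of parametrized simple closed curves, defined near a compact set $V\subset\mathbb R^k$. There are diffeomorphisms $\Psi$ of $X$, arbitrarily close to the identity, such that $\Psi(\Gamma_v)$ is transcendental for every $v\in V$.*

*Proof.* Consider $\Psi=\mathrm{id}+\xi$, where $\|D\xi\|_\infty<1/2$ and $\xi$ is supported in a fixed compact neighbourhood of the curves in $\operatorname{int}X$. These maps form a Baire space.

Fix a degree and a parameter arc with rational endpoints. Let $R$ be the dimension of the space of polynomials of at most that degree. Choose $J>R+k$ distinct points $t_i$ in the arc.

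Let $\Sigma\subset(\mathbb R^d)^J$ consist of the tuples on which some nonzero polynomial of that space vanishes. It is closed and semialgebraic, of dimension at most $R+J(d-1)$. Hence it is a finite union of manifolds of codimension greater than $k$ (see [3]).

The condition that $(\Psi(\Gamma_v(t_i)))_i\notin\Sigma$ for all $v\in V$ is open. To see that it is dense, add $\kappa q$ to $\xi$, where $\kappa$ is a cutoff equal to one on the curves and $q$ is a polynomial map of degree less than $J$. By interpolation, the map from $(q,v)$ to the tuple is a submersion. The preimage of $\Sigma$ has codimension greater than $k$, so its projection to the space of $q$ is a null set.

Intersecting over all degrees and arcs completes the proof. ∎

A change of the $y$ or $z$ coordinates by such a $\Psi$ turns a problem into a nearby one and carries certificates to certificates. A change of $y$ leaves $\tilde H$ unaltered. So we can make the slow cycle transcendental by an arbitrarily small perturbation. Without affecting it, we can do the same for all fast cycles with $(z,p)\in\bar D\times\bar E$.

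Since $M\to\infty$ first in (2.6), we must also control the slow dual solution at a fixed $N$ that need not be exact.

**Definition 6.3.** Let $P\in\mathfrak O$, $\hat\zeta\in\mathcal Q_N$ and $\hat\gamma\in\tilde{\mathcal W}^N$. Put $\theta=\min_z\tilde H(z,\nabla\hat\zeta(z))$. The pair $(\hat\zeta,\hat\gamma)$ is *$N$-rigid* if:

(R1) $\nabla\hat\zeta(\bar D_1)\subset E$, and $(z,\nabla\hat\zeta(z))\in\Omega$ at every minimum point $z$;

(R2) $\tilde G+\nabla\hat\zeta\cdot\tilde g=\theta$ on the support of $\hat\gamma$;

(R3) $\int|\nabla q\cdot\tilde g|\,d\hat\gamma>0$ for every nonzero $q\in\mathcal Q_N$.

**Lemma 6.4.** *Let $\mathfrak O'\subset\mathfrak O$ be open and nonempty.*

*(a) Some $P_1\in\mathfrak O'$ has a polynomial slow certificate $\zeta_1$ such that $(\zeta_1,\gamma^*)$ is $N$-rigid for all large $N$.*

*(b) For all large $N$, there is a nonempty open subset of $\mathfrak O'$ in which every problem has an $N$-rigid pair.*

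*Proof.* (a) Take $P\in\mathfrak O'$ with a transcendental slow cycle. Approximate $\zeta^P$, up to a constant, by a polynomial $\zeta_1$ with $\zeta_1(0)=0$. Add $\nabla(\zeta^P-\zeta_1)\cdot g$ to the cost, and call the result $P_1$.

For a close approximation, $P_1\in\mathfrak O'$ and (R1) holds. The function $\zeta_1$ is a certificate for $P_1$ with the same cycle, which gives (R2). Transcendence gives (R3).

(b) Fix such an $N$. Let $\theta_1$ be the value of $\zeta_1$, and write $\mu_z=\mu^{P_1}_{z,\nabla\zeta_1(z)}$. On the slow cycle put
$$v(z)=\big(\nabla\psi_i(z)\cdot\tilde g(\mu_z,z)\big)_{i\le N}\in\mathbb R^N.$$
This function has time average zero. By transcendence, it maps no arc into a proper linear subspace. Hence zero is interior to the convex hull of its range, and so to the convex hull of finitely many values $v(z_j)$. By moving the $z_j$ slightly, one at a time, we can also make any $N$ of these vectors linearly independent.

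Add a small positive multiple of $\prod_j|z-z_j|^2$ to the cost, obtaining $P_2\in\mathfrak O'$. For $P_2$ we have $\tilde G+\nabla\zeta_1\cdot\tilde g\ge\theta_1$ on $F$, with equality exactly at the points $(\mu_{z_j},z_j)$.

Now let $P\to P_2$, and put $\Theta(\zeta)=\min_F(\tilde G+\nabla\zeta\cdot\tilde g)$ for $\zeta\in\mathcal Q_N$. Lower semicontinuity gives $\Theta(\zeta_1)\ge\theta_1-o(1)$. Evaluation at the points $(\mu^P_{z_j,\nabla\zeta_1(z_j)},z_j)$ gives
$$\Theta(\zeta)\le\theta_1+o(1)-c_2\|\zeta-\zeta_1\|$$
with a fixed $c_2>0$, since zero stays interior to the convex hull. So $\Theta$ attains its maximum $\theta$ at some $\hat\zeta$, with $\hat\zeta\to\zeta_1$ and $\theta\to\theta_1$.

The minimum points of $\tilde H(z,\nabla\hat\zeta)$ can accumulate only at the $z_j$. Hence (R1) holds near $P_2$. The minimax theorem supplies $\hat\gamma\in\tilde{\mathcal W}^N$ with $\int\tilde G\,d\hat\gamma=\theta$, which implies (R2).

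Every limit point of $\hat\gamma$ is carried by the points $(\mu_{z_j},z_j)$ and gives $v$ mean zero. It therefore has at least $N+1$ atoms, whose vectors span $\mathbb R^N$. So it satisfies (R3). By compactness, (R3) holds for all $P$ near $P_2$. ∎

**Lemma 6.5.** *Let $P\in\mathfrak O$ have transcendental fast cycles for all $(z,p)\in\bar D\times\bar E$. Let $(\hat\zeta,\hat\gamma)$ be $N$-rigid for all $N$ in a nonempty set $\mathcal N$, and let $\mathfrak O'\subset\mathfrak O$ be an open neighbourhood of $P$. Then there is $M_1$ with the following property. For every finite set $I\subset\mathcal N\times\{M_1,M_1+1,\dots\}$, there is a nonempty open subset of $\mathfrak O'$ on which all levels in $I$ are bad.*

*Proof.* Write $\sigma(z)=\tilde H(z,\nabla\hat\zeta(z))$ and $\mu_z=\mu^P_{z,\nabla\hat\zeta(z)}$. For a smooth $\eta(y,z)$ put
$$R[\eta]=G+\nabla\hat\zeta\cdot g+\nabla_y\eta\cdot f.$$

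*Step 1: a smooth dual function.* Near each $z\in Z$ there is a smooth $\eta$ with $R[\eta]\ge\theta$. If $\sigma(z)=\theta$, use the smoothly varying certificates provided by (R1). If $\sigma(z)>\theta$, then (2.2) gives a function with strict inequality at $z$, and hence nearby. On $D_1$ we may use the certificates $w^\lambda$ of Lemma 5.3, with $\lambda=(P,z,\nabla\hat\zeta(z))$.

Choose a cutoff $0\le\kappa(z)\le1$, equal to one on $\bar D$ and compactly supported in $D_1$. The expression $R[\eta]$ is affine in $\eta$ and contains no $z$-derivatives of it. A partition of unity in $z$ therefore gives a global $\eta$ with $R[\eta]\ge\theta$ and $\eta(\cdot,z)=w^\lambda$ on the support of $\kappa$.

Put $\eta_\delta=\eta-\delta\kappa(z)\varrho^\lambda(y)$. By Lemma 5.3(a), and because $\varrho^\lambda$ vanishes on the cycle,
$$R[\eta_\delta]\ge\theta-C\delta^2\quad\text{on }U\times Y\times Z,\tag{6.3}$$
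$$R[\eta_\delta]\ge\sigma(z)-C\delta^2\ \text{ on }U\times Y,\qquad R[\eta_\delta]=\sigma(z)\ \text{ on }\operatorname{supp}\mu_z\qquad(z\in\bar D).\tag{6.4}$$

*Step 2: making it polynomial.* Approximate $\eta$ by a polynomial $\hat\eta(y,z)$, and set
$$P_\delta=\big(f,\ g,\ G+\nabla_y(\eta_\delta-\hat\eta)\cdot f\big).$$
For a close approximation, $P_\delta\in\mathfrak O'$ for all small $\delta\ge0$. The added term integrates to zero against $W(z)$, so $P_\delta$ has the same $\tilde H$ and the same measures $\mu_{z,p}$ as $P$.

Choose $M_1$ so that $\hat\eta_z:=\hat\eta(\cdot,z)-\hat\eta(0,z)\in\mathcal V_{M_1}$ for all $z$. For $P_\delta$, the left side of (2.4) at $(\hat\zeta,\hat\eta_z)$ is exactly $R[\eta_\delta]$.

*Step 3: locating all dual solutions.* Fix $I$. Constants may now depend on $I$ and $\hat\eta$, but not on $\delta$ or $z$. Let $P'$ be near $P_\delta$. The symbol $o(1)$ refers to $P'\to P_\delta$ with $\delta$ fixed. Let $\zeta$ and $\eta_z$ be any dual solutions for $P'$ at a level in $I$.

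Integrating (6.3) against feasible measures gives $\tilde G^{N,M}(P')\ge\theta-C\delta^2-o(1)$.

By (R2), every point in the support of $\hat\gamma$ has the form $(\mu_z,z)$ with $\sigma(z)=\theta$. By (R1), the measures $\mu^{P'}_{z,\nabla\hat\zeta(z)}$ converge to $\mu_z$ uniformly over these $z$. They belong to $W_M(z)$ for $P'$. Inserting them in (2.3) and subtracting (R2) gives
$$\nabla(\zeta-\hat\zeta)\cdot\tilde g\ge-C\delta^2-o(1)\big(1+\|\zeta-\hat\zeta\|\big)\quad\text{on }\operatorname{supp}\hat\gamma.$$
By (R3) and Lemma 2.2, $\|\zeta-\hat\zeta\|\le C\delta^2$ once $P'$ is close enough to $P_\delta$.

For $z\in D$, the inequality in (6.4) now gives $\sigma^{N,M}(z)\ge\sigma(z)-C\delta^2$. Together with (2.4) and the equality in (6.4), this yields
$$\nabla(\eta_z-\hat\eta_z)\cdot f\ge-C\delta^2-o(1)\big(1+\|\eta_z-\hat\eta_z\|\big)\quad\text{on }\operatorname{supp}\mu_z.$$
By transcendence, continuity and compactness, Lemma 2.2 applies uniformly for $z\in\bar D$. Hence $\|\eta_z-\hat\eta_z\|\le C\delta^2$ for $P'$ close enough to $P_\delta$.

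*Step 4: the feedback.* For such $P'$ and $z\in D$, the function that the feedback minimizes differs from $R[\eta_\delta]$ by $O(\delta^2)$ in $C^3(U\times Y)$. Over $\mathcal K$, the minimizer of $R[\eta_\delta]$ is uniformly interior and nondegenerate. By the implicit function theorem, the field (2.5) is within $C\delta^2$ of $b_{w_\delta}$ in $C^1(\mathcal K)$.

Fix a small $\delta>0$ with $C\delta^2\le c_1\delta$. Lemma 5.3(b) shows that all levels in $I$ are bad on a neighbourhood of $P_\delta$. For $m=2$, dividing the function in (5.2) by $c_1\delta$ gives (6.1). ∎

*Proof of Theorem 3.3(ii) and (iii).* Let $\mathfrak U_N$ be the interior of the set of problems in $\mathfrak O$ that have an $N$-rigid pair. By Lemma 6.4(b), each set $\bigcup_{N\ge N_0}\mathfrak U_N$ is open and dense in $\mathfrak O$. Outside a meagre set, a problem therefore belongs to infinitely many $\mathfrak U_N$.

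Fix $N$ and $M_0$. By Lemmas 6.2 and 6.5, every nonempty open subset of $\mathfrak U_N$ contains a nonempty open set on which some level $(N,M)$ with $M\ge M_0$ is bad. Outside a meagre set, every problem in $\mathfrak U_N$ thus has infinitely many bad levels $(N,M)$.

Next, take any nonempty open $\mathfrak O'\subset\mathfrak O$ and the problem $P_1$ of Lemma 6.4(a). Make its fast cycles transcendental by a small change of $y$. This preserves rigidity for all large $N$. Lemma 6.5 then gives, for every large $K$, a nonempty open subset of $\mathfrak O'$ on which all levels with $K\le N,M\le\Lambda(K)$ are bad. Outside a meagre set, this happens for infinitely many $K$.

Discard these countably many meagre sets, let $\mathcal I$ be the set of bad levels, and apply Lemma 6.1. ∎

*Proof of Theorem 3.3(iv).* Start from $P_1$ in Lemma 6.4(a), for which $\theta=\tilde G^*$. Carry out Steps 1 and 2 of Lemma 6.5 with $\delta=0$; they do not use transcendence of the fast cycles. For the resulting problem,
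$$G+\nabla\zeta_1\cdot g+\nabla\hat\eta_z\cdot f\ge\tilde G^*,$$
with equality on $\operatorname{supp}\mu_z$ for $z\in\Gamma^*$.

For all large $N$ and $M$, it follows that $\tilde G^{N,M}=\tilde G^*$, that $\zeta_1$ solves (2.3), and that $\hat\eta_z$ solves (2.4) for $z\in\Gamma^*$. The equality shows that each $\mu_z$ with $z\in\Gamma^*$ is a feedback regime. Hence $\beta(N,M)=0$. ∎
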